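\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\intr}[2]{\overline{#1,#2}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\up}{{\uparrow}}
\newcommand{\mat}[4]{\begin{pmatrix}#1&#2\\#3&#4\end{pmatrix}}
\newcommand{\smat}[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tl}{\mathrel{\triangleleft}}

\begin{document}

\title[Order statistics by certified exchanges]
{Order statistics by exchanges: optimal depth under pairwise certificates}
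\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pinelis passes from an $n$-tuple in a distributive lattice to its order statistics by $\binom n2$ exchanges $(a,b)\mapsto(a\wedge b,a\vee b)$. The passage is verified by a sequence of assertions, each of which is a list of inequalities between pairs of entries and follows from the preceding one. It is shown here how far a proof of this kind can be shortened. If disjoint exchanges are made in parallel rounds, with such an assertion after every round, then the least number of rounds is between $(\frac14-o(1))\log_2^2n$ and $(\frac12+o(1))\log_2^2n$. The upper bound is attained by Batcher's merge exchange, whose depth is thus optimal in this class within a factor of $2+o(1)$. The class consists exactly of the networks that sort in every lattice even when arbitrary isotone maps are applied to the entries between rounds. Networks in the class with polylogarithmically many rounds are shown to need $\Omega(n\log^2n/\log\log n)$ exchanges. These lower bounds do not apply to unrestricted sorting networks.
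\end{abstract}

\maketitle
\tableofcontents

\section{Summary and discussion}\label{results}

Let $L$ be a lattice. Write $\intr\alpha\beta:=\{j\in\Z\colon\alpha\le j\le\beta\}$ and $[n]:=\intr1n$; throughout, $n\ge2$. The order statistics of $f=(f_1,\dots,f_n)\in L^n$ are
\[
f_{n:j}:=\bigwedge_{J\subseteq[n],\,|J|=j}\ \bigvee_{i\in J}f_i,\qquad j\in[n].
\]
For distinct $i,j\in[n]$, the \emph{exchange} $E_{ij}$ replaces $(f_i,f_j)$ by $(f_i\wedge f_j,f_i\vee f_j)$.

Suppose that $L$ is distributive and that a function $\Lambda$ on $L^n$ takes values in a set with a transitive relation $\bowtie$. Pinelis \cite[Theorem~1.1]{pinelis} proved that the relations $\Lambda(f)\bowtie\Lambda(E_{i,i+1}f)$, for all $f$ and $i$, imply $\Lambda(f)\bowtie\Lambda(f_{n:1},\dots,f_{n:n})$. The proof applies the hypothesis $\binom n2$ times, in the order of insertion sort. That the outcome is sorted is established in \cite[Lemma~3.1]{pinelis} by assertions $(A_k)$ of a special form: each is a list of inequalities between two current entries, and each is deduced from its predecessor alone.

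With adjacent exchanges only, a count of inversions shows that $\binom n2$ cannot be lowered. For a symmetric $\Lambda$, however, all the exchanges $E_{ij}$ are available. One may then ask how short a proof by such assertions can be.

To make this precise, call a set $R$ of disjoint exchanges a \emph{round}, and let $Rf$ denote the result of applying them to $f$. An \emph{assertion} is a set $\A\subseteq[n]^2$, and $f$ \emph{satisfies} $\A$ if $f_u\le f_v$ for all $(u,v)\in\A$. Let us say that a sequence $(F_1,\dots,F_T)$ of maps from $\R^n$ to $\R^n$ is \emph{certified} if there are assertions
\[
\A_0=\emptyset,\quad\A_1,\ \dots,\ \A_{T-1},\quad\A_T=\{(i,i+1)\colon i\in[n-1]\}
\]
such that $F_tf$ satisfies $\A_t$ whenever $f\in\R^n$ satisfies $\A_{t-1}$. Nothing is assumed about the pattern of the exchanges or the lengths of the assertions. Let $T_n$ be the least length of a certified sequence of rounds.

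Our main result is as follows.

\begin{theorem}\label{th:depth}
Let $p:=\lceil\log_2n\rceil$, and let $q$ be the largest integer such that $q2^{q-1}\le n+1$. Then
\begin{equation}\label{eq:main}
\frac{q(q-1)}4-\frac{\log_2n}2-2\le T_n\le\frac{p(p+1)}2.
\end{equation}
In particular, $(\frac14-o(1))\log_2^2n\le T_n\le(\frac12+o(1))\log_2^2n$ as $n\to\infty$.
\end{theorem}

All proofs are deferred to Section~\ref{proofs}.

The upper bound in \eqref{eq:main} is the depth of Batcher's merge exchange \cite{batcher}, \cite[Algorithm~5.2.2M]{knuth}; we only observe that this network is certified. The new part is the lower bound. Certification also has a meaning that does not refer to proofs: by Proposition~\ref{prop:distort}, it is the same as sorting sets correctly when isotone maps may distort the entries between rounds.

A second argument loses a factor of $\log\log n$ for sequences of polylogarithmic length, but it counts exchanges and allows more to happen between two assertions. Call a composition $F$ of exchanges a \emph{$k$-local stage} if each coordinate of $Ff$ depends on at most $k$ coordinates of $f\in\R^n$. The \emph{load} of the stage is the number of positions involved in its exchanges. Thus a round of $r$ exchanges is a $2$-local stage of load $2r$.

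\begin{theorem}\label{th:size}
Let $\ell:=1+\ln n$. The total load $N$ of any certified sequence of $T$ stages, each $k$-local, satisfies
\begin{equation}\label{eq:size}
N\ge\frac{n\,\ln n\,\ln(\sqrt n/\ell)}{8k^2\ln(17T\ell^4)}.
\end{equation}
In particular, if $k$ is fixed and $T\le(\log n)^{O(1)}$, then the number of exchanges is $\Omega(n\log^2n/\log\log n)$.
\end{theorem}

For comparison, merge exchange makes $O(n\log^2n)$ exchanges.

\begin{remark}\label{rem:scope}
Some restriction on the networks is indispensable here. The sorting networks of Ajtai, Koml\'os and Szemer\'edi \cite{aks} have $O(\log n)$ rounds. Applied pointwise, they produce the order statistics in every distributive lattice. By Theorem~\ref{th:depth}, for large $n$ no network of such depth is certified.

We do not determine the constant between $\frac14$ and $\frac12$, nor whether the dependence on $T$ in \eqref{eq:size} can be removed. Also, a certified network outputs a chain in every lattice, but the converse is not claimed. We do not know whether depth of order $\log^2n$ is necessary just for sorting in all lattices, with no distortions. \qed
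\end{remark}

The closest earlier lower bounds known to us restrict the wiring of a network. Cypher \cite{cypher} proved that Shellsort networks with decreasing increments have size $\Omega(n\log^2n/\log\log n)$; for extensions, see \cite{poonen,ps-shell}. Plaxton and Suel \cite{ps-shuffle} obtained the depth bound $\Omega(\log^2n/\log\log n)$ for networks based on the shuffle permutation. In Theorem~\ref{th:depth} the wiring is arbitrary, the restriction is on the invariants, and the order of the bound is exact. Lower bounds for unrestricted networks, such as those of \cite{kahale}, are necessarily of order at most $\log n$ for the depth and $n\log n$ for the size.

Partial orders on the wires are a standard tool for designing and verifying networks \cite{baddar,knuth}. The basic instance is the fact that sorting the columns of an array keeps its rows sorted \cite{gale-karp}. Sorting in lattices was studied by Gerlach \cite{gerlach}, who gave an insertion recursion for the order statistics with quadratically many operations and showed that it is valid only in distributive lattices.

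\section{Illustrations and applications}\label{examples}

\subsection{Isotone distortions between rounds}
A map $\psi\colon L\to L$ is isotone if $a\le b$ implies $\psi(a)\le\psi(b)$; let it act on $L^n$ entrywise. On a totally ordered set, such maps commute with exchanges. On a lattice of sets they need not: consider taking the image under a relation, or the convex hull.

\begin{proposition}\label{prop:distort}
For a sequence $(R_1,\dots,R_T)$ of rounds, the following are equivalent.
\begin{enumerate}
\item[(i)] The sequence is certified.
\item[(ii)] For every lattice $L$, all isotone $\psi_1,\dots,\psi_{T-1}\colon L\to L$, and all $f\in L^n$, the tuple $R_T\psi_{T-1}R_{T-1}\cdots\psi_1R_1f$ is nondecreasing.
\item[(iii)] The conclusion of \emph{(ii)} holds when $L$ is the lattice of all subsets of a set with $2^n$ elements.
\end{enumerate}
\end{proposition}

So, in the distributive setting of \cite{pinelis}, requiring tolerance to isotone distortions raises the optimal depth from order $\log n$ to order $\log^2n$.

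\subsection{Lattices that are not distributive}
Theorem~1.1 of \cite{pinelis} fails without distributivity \cite[Remark~1.2]{pinelis}. A short derivation of the following substitute is nevertheless always available.

\begin{corollary}\label{cor:lattice}
Let $L$ be any lattice, and suppose that $\Lambda(f)\bowtie\Lambda(E_{ij}f)$ for all $f\in L^n$ and $i<j$. Then for each $f\in L^n$ at most $np(p+1)/4$ instances of this hypothesis yield $\Lambda(f)\bowtie\Lambda(g)$, where $g_1\le\dots\le g_n$ and
\begin{equation}\label{eq:sandwich}
\bigvee_{|J|=n+1-j}\ \bigwedge_{i\in J}f_i\le g_j\le f_{n:j}\quad\text{for all }j\in[n].
\end{equation}
\end{corollary}

\subsection{Narrow rounds}
The savings over insertion sort depend on treating many exchanges in one step of the proof.

\begin{proposition}\label{prop:narrow}
A certified sequence of rounds with at most $s$ exchanges in each round has at least $n(n-1)/(s+1)$ exchanges in all.
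\end{proposition}

For $s=1$ this is $\binom n2$. Hence the proof in \cite{pinelis} is exactly optimal among certified sequences with one exchange per round, even if non-adjacent exchanges are permitted.

\subsection{Larger exchanges and rarer assertions}
The notion of $(n\colon\!k)$-semimodularity in \cite{pinelis} involves replacing $k$ entries by their order statistics. Doing so for several disjoint $k$-tuples at once is a $k$-local stage. Any $d$ consecutive rounds form a $2^d$-local stage. Since $N\le nT$, Theorem~\ref{th:size} gives

\begin{corollary}\label{cor:local}
There is an absolute constant $c>0$ such that, for all large $n$, every certified sequence of $k$-local stages has at least $c\log^2n/(k^2\log\log n)$ stages.
\end{corollary}

In particular, for fixed $d$ and large $n$, a network of depth $O(\log n)$ cannot be certified even with an assertion only after every $d$th round.

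\section{Proofs}\label{proofs}

Let $(F_1,\dots,F_T)$ be a sequence of compositions of exchanges. Let $P_0$ be the equality relation on $[n]$. Given $P_{t-1}$, let $P_t$ consist of all pairs $(u,v)$ such that $(F_tf)_u\le(F_tf)_v$ for every $f\in\R^n$ satisfying $P_{t-1}$. Each $P_t$ is a partial order. Indeed, $P_{t-1}$ is satisfied by a vector with distinct entries, and $F_t$ only permutes those entries, which gives antisymmetry.

For any certificate we have $\A_t\subseteq P_t$, by induction. So the sequence is certified if and only if $P_T$ is the natural order on $[n]$. For a partial order under consideration, $\dn V$ and $\up V$ denote the sets of elements lying below, respectively above, some element of $V$.

The lower bound in Theorem~\ref{th:depth} rests on a weighted count of the ways to bisect an interval repeatedly. In a chain, the $\log_2n$ levels of bisection together give a count of about $2^{(\log_2n)^2/2}$. We shall see that one round multiplies the count by at most $4$, whatever the number of levels.

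\begin{proof}[Proof of Theorem~\ref{th:depth}]
\emph{Upper bound.} Put $f_u:=-\infty$ for $u\le0$ and $f_u:=\infty$ for $u>n$. All the exchanges below are $E_{uv}$ with $u<v$, so those involving a position outside $[n]$ do nothing and can be omitted. All the asserted inequalities have the form $f_u\le f_v$ with $u<v$, so those involving such a position hold automatically.

For $h=2^{p-1},\dots,2,1$ in turn, we pass from the assertion that $f_u\le f_{u+2h}$ for all $u$ (initially vacuous) to the assertion that $f_u\le f_{u+h}$ for all $u$. Work in parallel for all $c\in[h]$. Put $a_i:=f_{c+2hi}$ and $b_i:=f_{c+h+2hi}$ for $i\in\Z$, and let $m:=2^p/(2h)$. Consider the assertions
\begin{equation*}\tag{$B_r$}
a_i\le a_{i+1},\quad b_i\le b_{i+1},\quad a_i\le b_i\le a_{i+r}\quad\text{for all }i.
\end{equation*}
Exchanging all the pairs $(a_i,b_i)$ gives $(B_m)$, since $b_i=-\infty$ or $a_{i+m}=\infty$ for each $i$.

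Given $(B_{2r})$, exchange all the pairs $(b_i,a_{i+r})$. The new entries are $a_i'=a_i\vee b_{i-r}$ and $b_i'=b_i\wedge a_{i+r}$. They are nondecreasing in $i$, and $b_i'\le a_{i+r}'$. Also $a_i'\le b_i'$, because each of $a_i,b_{i-r}$ is at most each of $b_i,a_{i+r}$. So $(B_r)$ holds. After $1+\log_2m$ rounds we reach $(B_1)$, as required. The total number of rounds is $1+\dots+p$.

\emph{Lower bound.} For a finite partial order $P$, define matrices $Z_j^P$ by
\begin{equation}\label{eq:Z}
Z_0^P(u,v):=\one\{(u,v)\in P\},\qquad
Z_{j+1}^P(u,v):=\sum_w\sqrt{Z_j^P(u,w)\,Z_j^P(w,v)}.
\end{equation}
Take a certified sequence of $T$ rounds. Adjoin to each $P_t$ a least element $0$ and a greatest element $n+1$, which take part in no exchange. We shall prove that
\begin{equation}\label{eq:step}
Z_j^{P_t}(0,n+1)\le4\,Z_j^{P_{t-1}}(0,n+1)\quad\text{for all }j\ge0\text{ and }t\in[T].
\end{equation}

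Let us first see that this suffices. For $P_0$ and $i\in[n]$ we have $Z_j(u,u)=1$ and $Z_{j+1}(0,i)=2\sqrt{Z_j(0,i)}$. Hence $Z_j(0,i)\le4$, and likewise $Z_j(i,n+1)\le4$. Then $Z_{j+1}(0,n+1)\le2\sqrt{Z_j(0,n+1)}+4n$, so that $Z_j(0,n+1)\le16n$ for all $j$.

For the chain $P_T$ we have $Z_j(u,v)\ge2^{j(j-1)/2}$ whenever $v-u\ge j2^{j-1}$. This follows by induction: if $v-u\ge(j+1)2^j$, then more than $2^j$ elements $w$ satisfy both $w-u\ge j2^{j-1}$ and $v-w\ge j2^{j-1}$. So \eqref{eq:step} gives $2^{q(q-1)/2}\le4^T\cdot16n$, which is the lower bound in \eqref{eq:main}.

To prove \eqref{eq:step}, fix a round $R=R_t$, and write $Z_j:=Z_j^{P_{t-1}}$ and $Z_j':=Z_j^{P_t}$. A \emph{group} is either a pair $(i,i')$ with $E_{ii'}\in R$ or a pair $(i,i)$, where the position $i$ is not involved in $R$. For groups $G=(g_1,g_2)$ and $G'=(g_1',g_2')$, let $Z[G,G']$ be the $2\times2$ matrix with entries $Z(g_r,g_s')$.

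Call a nonzero $2\times2$ matrix of $0$'s and $1$'s a \emph{pattern}. There are nine \emph{rectangles} (four cells, two rows, two columns, and the full pattern), four \emph{hooks} (with three $1$'s), and two \emph{diagonals} (the permutation matrices). For a $2\times2$ matrix $S$ of $0$'s and $1$'s, put
\[
S^*:=\mat{\one\{S\text{ has no zero column}\}}{\one\{S\ne0\}}{\one\{S\text{ is full}\}}{\one\{S\text{ has no zero row}\}}.
\]
Thus a rectangle is pushed into the upper right corner, whereas hooks and diagonals become $H:=\smat1101$. The next lemma is a simple case of Whitman's conditions \cite{whitman}.

\begin{lemma}\label{lem:block}
We have $Z_0'[G,G']=Z_0[G,G']^*$ for all groups $G,G'$. Moreover, if an $n$-tuple $f$ in any lattice satisfies $P_{t-1}$, then $Rf$ satisfies $P_t$. If $(u,v)\in[n]^2\setminus P_t$, then $(Rf)_u>(Rf)_v$ for some $f\in\{0,1\}^n$ satisfying $P_{t-1}$.
\end{lemma}

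\begin{proof}
Blocks involving $0$ or $n+1$ are full or zero both before and after the round. Otherwise, take $u\in G$ and $v\in G'$, and write
\[
(Rf)_u=\bigvee_{I\in\mathcal I}\bigwedge_{i\in I}f_i,\qquad
(Rf)_v=\bigwedge_{I'\in\mathcal I'}\bigvee_{i\in I'}f_i,
\]
where each of $\mathcal I,\mathcal I'$ consists either of the whole group or of its singletons. Suppose that, for all $I$ and $I'$, some element of $I$ is below some element of $I'$. Then $(Rf)_u\le(Rf)_v$ in every lattice, for $f$ satisfying $P_{t-1}$. If this condition fails for $(I,I')$, then the indicator $f$ of $\up I$ gives $(Rf)_u=1$ and $(Rf)_v=0$. The four cases of the condition are the four entries of $Z_0[G,G']^*$.
\end{proof}

In the rest of this proof, matrices are nonnegative and of size $2\times2$. Square roots, quotients and $\le$ are entrywise, and $\ip WA:=\sum_{r,s}W_{rs}A_{rs}$. Call $A$ \emph{sorted} if $A_{11}$ and $A_{22}$ both lie in $[A_{21},A_{12}]$. Call $W$ a \emph{weight} if $W_{11}$ and $W_{22}$ both lie in $[W_{12},W_{21}]$. Sums, products and square roots of sorted matrices are sorted.

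Write $A\preceq C$ if $\ip WA\le\ip WC$ for all weights $W$. Decomposing $W$ by its level sets shows that it is enough to compare the five sums
\begin{equation}\label{eq:five}
A_{21},\quad A_{21}+A_{11},\quad A_{21}+A_{22},\quad A_{21}+A_{11}+A_{22},\quad\textstyle\sum_{r,s}A_{rs}
\end{equation}
with the corresponding sums for $C$.

For $\kappa\in\{\frac14,\frac12\}$ and a pattern $S$, put
\[
S^{(\kappa)}:=\mat\kappa10\kappa\ \text{ if $S$ is a diagonal},\qquad S^{(\kappa)}:=S^*\ \text{ otherwise}.
\]
Write $A\tl_\kappa B$ if there are numbers $c_S\ge0$, indexed by the patterns, such that
\begin{equation}\label{eq:tl}
A\preceq\sum_Sc_SS^{(\kappa)}\quad\text{and}\quad\sum_Sc_SS\le B.
\end{equation}
This relation is preserved by nonnegative linear combinations, by limits, and by permutations of the rows or columns of $B$. It is also preserved by applying to both sides the \emph{flip}, which interchanges the entries $(1,1)$ and $(2,2)$; note that the flip reverses matrix products.

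We shall repeatedly use the following consequence of \eqref{eq:tl}. If $W'$ is a weight, $W\ge0$, and $\ip{W'}{S^{(\kappa)}}\le\ip WS$ for all patterns $S$, then
\begin{equation}\label{eq:test}
A\tl_\kappa B\implies\ip{W'}A\le\ip WB.
\end{equation}
In particular, $A\tl_\kappa B$ implies $A_{21}\le B_{21}$, since only the full pattern has $S^{(\kappa)}_{21}\ne0$.

\begin{lemma}\label{lem:sqrt}
If $A\tl_{1/4}B$, then $\sqrt A\tl_{1/2}\sqrt B$.
\end{lemma}

\begin{lemma}\label{lem:prod}
If $A_1,A_2$ are sorted, $A_1\tl_{1/2}B_1$, and $A_2\tl_{1/2}B_2$, then $A_1A_2\tl_{1/4}B_1B_2$.
\end{lemma}

Granting these lemmas, we show by induction on $j$ that, for all groups $G,G'$,
\begin{equation}\label{eq:inv}
Z_j'[G,G']\text{ is sorted}\quad\text{and}\quad\tfrac14Z_j'[G,G']\tl_{1/4}Z_j[G,G'].
\end{equation}
For $j=0$, use Lemma~\ref{lem:block} and the inequality $\frac14S^*\le S^{(1/4)}$. Next, \eqref{eq:Z} says that
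\[
Z_{j+1}[G,G'']=\sum_{G'}\epsilon_{G'}\sqrt{Z_j[G,G']}\,\sqrt{Z_j[G',G'']},
\]
where $\epsilon_{G'}=\frac12$ for groups of the form $(i,i)$ and $\epsilon_{G'}=1$ for the others. The same identity holds for $Z'$. Lemma~\ref{lem:sqrt} gives $\frac12\sqrt{Z_j'[G,G']}\tl_{1/2}\sqrt{Z_j[G,G']}$, and then Lemma~\ref{lem:prod} gives \eqref{eq:inv} for $j+1$.

Comparing the $(2,1)$ entries in \eqref{eq:inv} for $G=(0,0)$ and $G'=(n+1,n+1)$, we obtain \eqref{eq:step}. Only the two lemmas are left to prove.

\begin{proof}[Proof of Lemma~\ref{lem:sqrt}]
By taking limits, we may assume that the entries of $B$ are positive. Write
\[
\sqrt A=\mat\mu\xi\pi\nu,\qquad\sqrt B=\mat abcd.
\]
By the symmetries of $\tl_\kappa$, we may assume that $c$ is the least of $a,b,c,d$ and that $a\ge d$. Then $\pi\le c$. We shall use the inequality
\begin{equation}\label{eq:tangent}
2y\le y^2/s+s\qquad(y\ge0,\ s>0).
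\end{equation}

\emph{Case 1: $b\ge a$.} Then $\sqrt B$ is sorted. Since $S^{(1/4)}\preceq S$ for every pattern, we have $A\preceq B$. If $W$ is a weight, then so is $W/\sqrt B$, and \eqref{eq:tangent} gives
\[
2\ip W{\sqrt A}\le\ip{W/\sqrt B}A+\ip W{\sqrt B}\le2\ip W{\sqrt B}.
\]
So $\sqrt A\preceq\sqrt B$. The nonempty level sets of $\sqrt B$ are patterns with $S^{(1/2)}=S$, and they provide the decomposition required in \eqref{eq:tl}.

\emph{Case 2: $b<a$.} For $W'=\smat1010$, the value of $\ip{W'}{S^{(1/4)}}$ is $2$ for the full pattern, $1$ for hooks and rows, $\frac14$ for diagonals, and $0$ otherwise. So \eqref{eq:test} applies to any $W\ge0$ whose row sums are at least $1$ and whose two diagonal sums are at least $\frac14$. The same is true for $W'=\smat0011$, with columns in place of rows. Therefore
\begin{align*}
\pi^2+\mu^2&\le c^2+\tfrac14(a^2+3b^2),&\pi^2+\mu^2&\le b^2+\tfrac14(d^2+3c^2),\\
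\pi^2+\nu^2&\le c^2+\tfrac14(d^2+3b^2),&\pi^2+\nu^2&\le c^2+d^2.
\end{align*}
Now $\frac14(y^2+3z^2)\le(\frac{y+z}2)^2$ for $0\le z\le y$. Also, if $\pi\le r\le s$, $r>0$, and $\pi^2+y^2\le r^2+s^2$, then $\pi^2/r+y^2/s\le r+s$, whence $\pi+y\le r+s$ by \eqref{eq:tangent}. Put
\[
\hat\nu:=\min\Big(d,\frac{b+d}2\Big),\qquad\hat\mu:=b+d-\hat\nu,\qquad
y_0:=\max\Big(\frac{c+d}2,\ d-\frac{a-b}2\Big).
\]
Then the four displayed inequalities give
\begin{equation}\label{eq:two}
\pi+\nu\le c+\hat\nu,\qquad\pi+\mu\le c+b+d-y_0.
\end{equation}

Next, for $\omega\in\{0,1/a\}$, apply \eqref{eq:test} with
\[
W'=\mat{1/\hat\mu}\omega{1/c}{1/\hat\nu},\qquad W=\mat\omega{1/b}{1/c}{1/d}.
\]
Here $\hat\mu$ and $\hat\nu$ lie between $b$ and $d$, so that $W'$ is a weight and $1/\hat\mu+1/\hat\nu\le1/b+1/d$. The least entry of $W$ is $\omega$, and the greatest is $1/c$. These facts verify the hypothesis of \eqref{eq:test} for cells, columns, hooks, and the full pattern. For rows, use also $\hat\mu\ge b$. For diagonals, $\hat\mu,\hat\nu\ge d/2$ gives
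\[
\omega+\tfrac14(1/\hat\mu+1/\hat\nu)\le\omega+1/d\le1/b+1/c.
\]
Thus $\pi^2/c+\mu^2/\hat\mu+\nu^2/\hat\nu+\omega\xi^2\le c+b+d+\omega a^2$. By \eqref{eq:tangent},
\begin{equation}\label{eq:three}
\pi+\mu+\nu\le c+b+d,\qquad\pi+\mu+\nu+\xi\le c+b+d+a.
\end{equation}

For each $s$ in the nonempty interval $[\max(c,b+d-a),\,\min(b,d)]$, we have the following decomposition with nonnegative coefficients:
\[
\sqrt B=c\smat1111+(s-c)H+(b-s)\smat1100+(d-s)\smat1001+(a-b-d+s)\smat1000.
\]
Replacing each pattern $S$ here by $S^{(1/2)}$ produces
\[
C=\mat{b+d-y}acy,\qquad y:=\frac{d+s}2,
\]
and $y$ can be any point of $[y_0,\hat\nu]$. By \eqref{eq:two}, we may take $y:=\max(y_0,\pi+\nu-c)$. Then $\pi+\nu\le c+y$. Also $\pi+\mu\le c+b+d-y$: this is in \eqref{eq:two} if $y=y_0$, and otherwise it follows from \eqref{eq:three} and $\pi\le c$. All five sums \eqref{eq:five} have now been compared, and $\sqrt A\preceq C$.
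\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prod}]
Let $C_i$ be the combination of the matrices $S^{(1/2)}$ given by \eqref{eq:tl} for $(A_i,B_i)$; it is sorted. If $W$ is a weight, then so are $WA_2^{\mathsf T}$ and $C_1^{\mathsf T}W$. Hence $A_1A_2\preceq C_1A_2\preceq C_1C_2$. By bilinearity, it suffices to show that
\begin{equation}\label{eq:patterns}
S_1^{(1/2)}S_2^{(1/2)}\tl_{1/4}S_1S_2
\end{equation}
for all patterns $S_1,S_2$.

Suppose that $S_1$ is a rectangle, so that $S_1=\alpha\beta$ for a column $\alpha$ and a row $\beta$ of $0$'s and $1$'s. Then $S_1^{(1/2)}=\alpha^\downarrow\beta^\uparrow$, where the arrows denote the decreasing and increasing rearrangements. Put $y:=\beta S_2$ and $y':=\beta^\uparrow S_2^{(1/2)}$. We claim that
\[
y_1'\le\min(y_1,y_2),\qquad y_1'+y_2'\le y_1+y_2.
\]
Indeed, the $(2,1)$ entry of $S_2^{(1/2)}$ is at most every entry of $S_2$, and its bottom row sum is at most every row sum of $S_2$. This settles the case when $\beta$ has a single $1$. The left column sum of $S_2^{(1/2)}$ is at most every column sum of $S_2$, and the two totals are equal. This settles the case $\beta=(1,1)$.

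It follows that $\alpha^\downarrow y'\preceq\alpha^\downarrow y^\uparrow$. Writing $y$ as $\min(y_1,y_2)(1,1)$ plus a multiple of a coordinate vector, we see that $\alpha^\downarrow y^\uparrow\tl_{1/4}\alpha y$. This proves \eqref{eq:patterns}. If $S_2$ is a rectangle, apply the flip.

Three cases remain. If $S_1$ and $S_2$ are diagonals, then so is $S_1S_2$, and
\[
\mat{1/2}10{1/2}^2=\mat{1/4}10{1/4}.
\]
If one is a diagonal and the other is a hook, then $S_1S_2$ is a hook, and the left side of \eqref{eq:patterns} is $\smat{1/2}{3/2}0{1/2}\preceq H$. If both are hooks, then the left side is $H+\smat0100$. Up to permutations of rows and columns, $S_1S_2$ is then $\smat1201$ or $\smat1211$, and each of these is at least $H+\smat0100$.
\end{proof}

The proof of Theorem~\ref{th:depth} is complete.
\end{proof}

The cost used in the next proof is of the type of the capacity of a product of linear forms \cite{gurvits}. The random sets are akin to the sampling of reachability sets in \cite{cohen}, and the use of random shifts to keep compared entries apart recalls the adversary in \cite{ps-shuffle}.

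\begin{proof}[Proof of Theorem~\ref{th:size}]
Write $x(V):=\sum_{v\in V}x_v$. For a partial order $P$ on $[n]$, a \emph{$P$-pair} is a pair of vectors $x,X\in[1,\infty)^n$ such that $x(\dn u)\le X_u$ for all $u$. Its \emph{cost} is $\sum_u\ln(X_u/x_u)$, and its \emph{height} is $\ln\max_ux_u$. If $\varphi\ge0$ satisfies $P$, then $(xe^\varphi,Xe^\varphi)$ is a $P$-pair of the same cost. Put
\begin{equation}\label{eq:g}
g(v,w):=\one\{X_w\le X_v\}\,\frac{x(\dn w\setminus\dn v)}{X_v}
\le\one\{X_w\le X_v\}\,\frac{X_w}{X_v}\le1.
\end{equation}

\emph{Step 1: passing through a stage.} Let $F=F_t$, and let $(x,X)$ be a $P_{t-1}$-pair. Let $D_u$ be the set of at most $k$ coordinates on which $(Ff)_u$ depends. We shall construct a $P_t$-pair of the same height whose cost exceeds that of $(x,X)$ by at most
\begin{equation}\label{eq:gain}
\sum_{u\text{ involved in }F}\ \sum_{v,w\in D_u}g(v,w).
\end{equation}
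Choose $\bar u\in D_u$ with $(FX)_u=X_{\bar u}$, and put
\[
V_u:=\{w\in D_u\colon X_w\le X_{\bar u}\},\qquad x':=Fx,\qquad
X_u':=X_{\bar u}\Big(1+\sum_{w\in V_u}g(\bar u,w)\Big).
\]
Since $F$ permutes the entries of a vector and $g(u,u)=0$, the claims on the height and the cost are clear. Also $X_u'\ge x(\dn V_u)$, with the down-set taken in $P_{t-1}$.

Let $y$ be the indicator of the complement of $\dn V_u$; it satisfies $P_{t-1}$. On $D_u$ we have $y_w\le\one\{X_w>X_{\bar u}\}$. As $F$ is monotone and commutes with thresholding, $(Fy)_u=0$. Hence $(Fy)_v=0$ whenever $(v,u)\in P_t$. An exchange applied to both $x$ and $y$ preserves $\sum_vx_v$ and does not decrease $\sum_vx_vy_v$. Therefore
\[
\sum_{v\colon(v,u)\in P_t}x_v'\le\sum_vx_v'\big(1-(Fy)_v\big)\le\sum_vx_v(1-y_v)=x(\dn V_u)\le X_u'.
\]
So $(x',X')$ is a $P_t$-pair.

\emph{Step 2: separating the scales.} Put
\[
K:=17T\ell^4,\qquad m:=1+\Big\lfloor\frac{\ln n}{2\ln K}\Big\rfloor\le\ell,\qquad\Theta_j:=K^j\ell.
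\]
We maintain $m$ pairs $(x^j,X^j)$, indexed by $j\in\intr0{m-1}$, of heights at most $\Theta_j-\ell$. Initially all their entries equal $1$. Before each stage we perturb the pairs, in increasing order of $j$, without changing their costs. Let $g^j$ be the function \eqref{eq:g} for the $j$th pair after its perturbation.

Given the perturbed $i$th pair, define a random set $U$ \emph{of type $i$} as follows. Choose $\ln\tau$ uniformly in $[0,\Theta_i]$. Include each $v$ in a set $V$ independently with probability $1-e^{-x_v^i/\tau}$, and let $U:=\up V$.

Suppose that $g^i(v,w)\ge1/m$. Put $\alpha:=x^i(\dn v)$ and $\beta:=x^i(\dn w\setminus\dn v)$, so that $\beta\ge\alpha/m$. Given $\tau$, the probability that $w\in U$ and $v\notin U$ is $e^{-\alpha/\tau}(1-e^{-\beta/\tau})$. For $\tau\in[\alpha,e\alpha]$ this is at least $1/(2e^2m)\ge1/(15m)$. The bound on the height gives $[\ln\alpha,\ln\alpha+1]\subseteq[0,\Theta_i]$. So $U$ separates $v$ from $w$ with probability at least $1/(15m\Theta_i)$.

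To perturb the $j$th pair, take $\lceil15m^2\Theta_i\rceil$ fresh independent sets of type $i$ for each $i<j$. Let $\varphi$ be the sum of their indicators, taken with independent coefficients uniformly distributed in $[0,m]$. Multiply the pair by $e^\varphi$.

The $0$th pair is never perturbed. For $j\ge1$, each perturbation raises the height by at most $16m^4\Theta_{j-1}$. So all $T$ perturbations raise it by at most $(K-1)\Theta_{j-1}\le\Theta_j-\ell$, as required.

Fix $v,w$, and condition on the perturbed pairs with indices less than $j$. Suppose that $g^i(v,w)\ge1/m$ for some $i<j$. Except with probability at most $e^{-m}\le1/m$, one of the new sets separates $v$ from $w$. If it does, condition on everything except the coefficient of that set. Then $\Delta:=\ln(X_v^j/X_w^j)$ is uniformly distributed on an interval of length $m$. By \eqref{eq:g}, $g^j(v,w)\le e^{-\Delta}\one\{\Delta\ge0\}$, and the mean of the right side is at most $1/m$.

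Thus, given the earlier pairs, $g^j(v,w)$ has mean at most $2/m$ once some earlier $g^i(v,w)$ is at least $1/m$. The terms up to and including the first one that is at least $1/m$ add up to at most $2$. Consequently,
\[
\mathsf E\sum_{j=0}^{m-1}g^j(v,w)\le4.
\]
By \eqref{eq:gain}, the perturbations can be chosen so that the stage raises the sum of the $m$ costs by at most $4k^2$ times its load. So the final costs add up to at most $4k^2N$.

\emph{Step 3: the final cost.} Let $(x,X)$ be the final $j$th pair, and put $s_u:=x_1+\dots+x_u$. Since $P_T$ is the natural order, $s_u\le X_u$. For $u\ge2$ we have $x_u/s_u\le\ln(s_u/s_{u-1})$. Hence
\[
\sum_ux_u/X_u\le1+\ln(s_n/s_1)\le\Theta_j\le\sqrt n\,\ell.
\]
By the inequality between the arithmetic and geometric means, the cost is at least $n\ln(\sqrt n/\ell)$. So $4k^2N\ge mn\ln(\sqrt n/\ell)$. Since $m\ge\ln n/(2\ln K)$, this gives \eqref{eq:size} when its right side is positive; otherwise \eqref{eq:size} is trivial. Finally, the number of exchanges is at least $N/2$.
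\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:distort}]
Isotone maps preserve assertions. So (i) implies (ii), by Lemma~\ref{lem:block}. Clearly, (ii) implies (iii).

Assume (iii), and let $L$ be the lattice of all families of subsets of $[n]$. Define $e^t\in L^n$ by
\[
e_u^t:=\{V\subseteq[n]\colon(v,u)\in P_t\text{ for some }v\in V\},
\]
and put $g^t:=R_te^{t-1}$. The tuple $e^t$ satisfies $P_t$. Evaluating $e^{t-1}$ at the various points $V$ gives all the vectors in $\{0,1\}^n$ that satisfy $P_{t-1}$. So, by Lemma~\ref{lem:block}, $g_u^t\subseteq g_v^t$ if and only if $(u,v)\in P_t$.

The isotone map $\psi_t(Y):=\bigcup\{e_u^t\colon g_u^t\subseteq Y\}$ therefore takes $g^t$ to $e^t$. Starting with $f=e^0$, we end with $g^T$, which is nondecreasing by (iii). Hence $P_T$ is the natural order, and (i) holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lattice}]
Let $g$ be the output of the network used for the upper bound in Theorem~\ref{th:depth}. That network has at most $np(p+1)/4$ exchanges, and $g$ is a chain by Proposition~\ref{prop:distort}.

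For any lattice polynomial $w$ and nonempty $J\subseteq[n]$, induction on $w$ shows that $w(\one_J)=1$ implies $\bigwedge_{i\in J}f_i\le w(f)$. Dually, $w(1-\one_J)=0$ implies $w(f)\le\bigvee_{i\in J}f_i$. Apply this to the polynomial computing $g_j$. Since the network sorts $0$'s and $1$'s, we obtain \eqref{eq:sandwich}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:narrow}]
The matrices $S^*$ and $S$ have the same number of $1$'s, unless $S$ is a diagonal, in which case $S^*$ has one more. A block involving a group $(i,i)$ is never a diagonal. For distinct groups $G$ and $G'$, the blocks $Z_0[G,G']$ and $Z_0[G',G]$ cannot both be diagonals, since then $G\cup G'$ would have no maximal element.

So, by Lemma~\ref{lem:block}, a round of $r\le s$ exchanges adds at most $r+\binom r2\le r(s+1)/2$ pairs to the partial order. It remains to note that $|P_T|-|P_0|=\binom n2$.
\end{proof}

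\end{document}
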